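# On the Bias and Backup Cost of Markov Chain Sampling under Approximate Fault Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate fault tolerance saves an operator's state only when it has moved more than a threshold away from the last backup. This bounds the distance that a failure rolls back, but it also makes the saved state depend on the trajectory. We ask what a Markov chain sampler protected in this way samples from. Under recurring failures, its distribution can become almost disjoint from the target.

We present *harmonic backup*, a randomized rule that obeys the same distance bound and keeps every reversible chain exactly stationary, for any number of failures. It needs no knowledge of the chain and issues only a logarithmic factor more backups. We prove that this factor is necessary, and that harmonic backup attains the optimal leading constant on the hard instance. Without reversibility, exactness can require a backup at every step, and we determine the optimal trade-off between bias and backups up to constant factors.

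## 1 Introduction

Stream processors keep their state in volatile memory, and saving it frequently is expensive. AF-Stream, due to Cheng, Huang, and Lee [1, 2], reduces this cost by saving a state only when its divergence from the previous backup exceeds a threshold $\theta$. After a failure, the operator continues from the backup with new items.

Appendix B of [1] suggests, without a formal analysis, that Markov chain Monte Carlo (MCMC) also tolerates this mechanism, because a failure merely drops some updates. For finitely many failures the conclusion holds, since an ergodic chain forgets its last restart. However, the dropped updates are selected by their effect: large moves are saved, while small moves can be undone. A long-running sampler undergoes this selection at every failure.

We therefore ask whether a backup can be both *close to the current state* and *correctly distributed*, and at what cost. We obtain four results.

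First, threshold backup can drive a three-state reversible chain to total variation distance almost one from its target (§2).

Second, harmonic backup has both properties for every reversible chain (§3). If a trajectory of $n$ states splits into $N$ segments of diameter at most $\theta$, the rule issues at most $2N(1+\ln(n/N))$ backups in expectation.

Third, harmonic backup preserves convergence. With a suitable cap on the age of the backup, the convergence rate drops by at most a constant factor, however often failures occur (§4).

Finally, we prove matching lower bounds for both reversible and general chains (§5). Table 1 lists the optimal costs.

| Guarantee besides the distance bound | Required for all reversible chains | Required for all chains |
|---|---|---|
| None | $p$ | $p$ |
| Backup law at most $(1-\varepsilon)^{-1}$ times the target | $\Theta(p\log\frac1p)$ | $\Theta(\frac p\varepsilon\log\frac\varepsilon p)$ |
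| Backup law equal to the target | $(1+o(1))\,p\ln\frac1p$ | $1$ |

**Table 1:** Optimal backups per step on the reference chain of §5, which makes a move longer than $\theta$ with probability $p$. Here $p\to0$ and $8p\le\varepsilon\le1/2$.

## 2 Sampling under Failures

### 2.1 Overview

An operator holds a state in a measurable space $\Omega$, with a measurable metric $d$ as its divergence. Each input item advances the state by one step of a Markov kernel $P$ with stationary distribution $\pi$. The chain is *reversible* if its stationary trajectory has the same law forwards and backwards. Metropolis–Hastings and random-scan Gibbs samplers are reversible. Systematic-scan Gibbs sampling and constant-step stochastic gradient descent generally are not.

Failures divide the execution into *epochs*. Within an epoch, $S_0,S_1,\dots$ denote the states and $Y_t$ denotes the backup after $t$ steps, with $Y_0=S_0$. After step $t$, a *backup rule* may overwrite the backup with any of $S_0,\dots,S_t$. Its decision is a measurable function of these states and of private randomness. It does not know $P$, $\pi$, or the failure times. If a failure follows step $t$, the next epoch starts from $Y_t$.

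We use three properties of a rule.

- It is *$\theta$-bounded* if $d(S_t,Y_t)\le\theta$ always holds.
- It has *bias at most $C$* on a chain if $S_0\sim\pi$ implies $\Pr\{Y_t\in B\}\le C\pi(B)$ for all $t$ and all measurable $B$.
- It is *exact* if its bias is at most one, that is, if $S_0\sim\pi$ implies $Y_t\sim\pi$ for all $t$.

From a stationary start, induction over epochs shows that the state has law at most $C^k\pi$ after $k$ failures. Under an exact rule, every sample that the operator emits has law $\pi$.

### 2.2 Motivation

Periodic backup is exact, but it is not $\theta$-bounded in general. *Threshold backup*, the rule of [1], saves $S_t$ when $d(S_t,Y_{t-1})>\theta$. It is $\theta$-bounded, but it can be far from exact. We keep $\theta$ fixed, as AF-Stream does for decaying windows.

**Theorem 1.** *Let $s\ge2$ and $0<\delta<1/2$, and suppose that a failure occurs every $s$ steps. There is an irreducible, aperiodic, reversible chain on three states for which, under threshold backup and from any start, the total variation distance between the law of the current state and $\pi$ has lower limit at least $1-(s+2)\delta$.*

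**Proof.** Place states $x,y,z$ on a line at $0,\theta,3\theta$. Set $P(x,y)=\delta^2$, $P(y,x)=\delta$, and $P(y,z)=P(z,y)=1/2$, with the remaining mass on the diagonal. The chain is reversible with $\pi=(1,\delta,\delta)/(1+2\delta)$.

An epoch that starts at $x$ reaches and saves $z$ with probability at least $\delta^2/2$. Hence the backup eventually lies in $\{y,z\}$ almost surely. It then stays there, because $x$ is entered only from $y$, at which point the backup is $y$, and $d(x,y)\le\theta$. Each later epoch therefore visits $x$ with probability at most $s\delta$, whereas $\pi(x)\ge1-2\delta$. ∎

The rule saves the state through which the chain enters a region, and that state need not be typical of the region.

## 3 Harmonic Backup Design

Harmonic backup keeps a random state from the recent trajectory. Its probabilities are chosen so that the selection effects of a trajectory and of its reversal cancel.

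### 3.1 Design Assumptions

We consider one operator with a fixed kernel. Failure times, counted in steps, are arbitrary but independent of the randomness of the chain and of the rule. We may thus treat them as fixed. A step and its backup complete together. Lost items cannot be replayed, so recovery uses fresh randomness.

Our cost is the number of backups. In a general metric space, the rule keeps a window of recent states in volatile memory and computes distances among them. We do not charge for this.

### 3.2 State Backup

**Windows.** Call a finite sequence of states *admissible* if its diameter is at most $\theta$. Our proofs also apply to any smaller measurable family that contains all single states and is closed under reversal and under taking contiguous subsequences. For example, we may limit the length of admissible sequences.

The *window* at time $t$ is the longest admissible suffix of $(S_0,\dots,S_t)$. Let $J_t$ be its length, so that $J_0=1$ and $J_t\le J_{t-1}+1$. The state $S_{t-b}$ in the window has *age* $b$ and *rank* $i=J_t-b$. The oldest state has rank one.

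**Weights.** We want the state of rank $i\ge1$ and age $b\ge0$ to be the backup with probability

$$
W(i,b)=\begin{cases}1/i,& b<i,\\[2pt] \dfrac{i}{b(b+1)},& b\ge i.\end{cases}\tag{1}
$$

Write $w_m(b)=W(m-b,b)$ for $0\le b<m$, and $w_m(b)=0$ otherwise. Set $W(0,b)=0$ and $D(a,b)=W(a+1,b)-W(a,b)$ for $a,b\ge0$.

**Lemma 1.** *We have $D(0,0)=1$, and $D(a,b)=-D(b,a)$ for all other pairs. Each $w_m$ is a probability distribution, and*

$$
w_m(b)=\sum_{a\ge0}D(a,b)\,\mathbf 1\{a+b<m\}.\tag{2}
$$

**Proof.** By (1), $D(0,0)=1$ and $D(a,a)=0$ for $a\ge1$. For $a<b$ we get $D(a,b)=\frac1{b(b+1)}$, and for $a>b$ we get $D(a,b)=-\frac1{a(a+1)}$. Equation (2) is a telescoping sum. When we sum it over $b$, all terms except $D(0,0)$ cancel. ∎

**Updates.** Let $\mu_t(u)=w_{J_t}(t-u)$ be the desired law of the saved index $u$. We move from $\mu_{t-1}$ to $\mu_t$ by a maximal coupling, as in lazy online learning [12]. At step $t$, the rule proceeds as follows.

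1. It keeps the saved index $u$ with probability $\min\{1,\mu_t(u)/\mu_{t-1}(u)\}$.
2. Otherwise, it draws an index with probability proportional to $(\mu_t-\mu_{t-1})_+$ and saves that state.

By induction, given the states, the saved index has law $\mu_t$. A backup is issued with probability $\|\mu_t-\mu_{t-1}\|_{\rm TV}$. Recovery loads the saved state and opens a window of length one.

**Example.** Partition $\Omega$ into *cells* of diameter at most $\theta$, and call a sequence admissible if it stays in one cell. The rule then needs no stored window. It saves the current state whenever the chain changes cell. At any other step, let $i$ be the rank of the backup and $b$ its age after the step. The rule saves the current state with probability $0$ if $b<i$, with probability $1/(b+1)$ if $b=i$, and with probability $2/(b+1)$ if $b>i$.

### 3.3 Error and Cost Analysis

**Theorem 2.** *Harmonic backup is $\theta$-bounded, and it is exact on every reversible chain.*

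**Proof.** Both $S_t$ and $Y_t$ lie in the window, which gives the distance bound.

Let $S_0\sim\pi$, let $f$ be bounded and measurable, and define

$$
Q(a,b)=\mathbb E\big[f(S_a)\,\mathbf 1\{(S_0,\dots,S_{a+b})\text{ is admissible}\}\big].
$$

Reversing $(S_0,\dots,S_{a+b})$ preserves its law and its admissibility, so $Q(a,b)=Q(b,a)$. Moreover, $a+b<J_t$ holds exactly when $a+b\le t$ and $(S_{t-a-b},\dots,S_t)$ is admissible. Equation (2) and stationarity give

$$
\mathbb Ef(Y_t)=\sum_b\mathbb E[w_{J_t}(b)f(S_{t-b})]=\sum_{a+b\le t}D(a,b)\,Q(a,b).
$$

By Lemma 1, the last sum equals $Q(0,0)=\int f\,d\pi$. ∎

Let $H_m=1+\frac12+\dots+\frac1m$.

**Theorem 3.** *Fix an epoch of $n$ states that splits into $N$ consecutive admissible segments. In expectation, harmonic backup issues at most $2N(1+\ln(n/N))$ backups. In the cell example, if the successive visits to cells have lengths $n_1,\dots,n_N$, the expectation is exactly $\sum_jH_{n_j}-1$.*

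**Proof.** See Appendix A.

**Remarks.** Suppose that some $(\theta/2)$-bounded rule issues $m$ backups on the same trajectory. The states between two of its backups have diameter at most $\theta$, so we can take $N\le m+1$ for the default admissible family. Harmonic backup is thus within a logarithmic factor of every such rule, on every trajectory. The threshold may also change between epochs on a fixed schedule, such as the halving schedule of [1].

### 3.4 Non-reversible Chains

For general chains, we change only the weights. Fix $0<\varepsilon\le1/2$ and let $U$ be uniform on $[0,\varepsilon]$. *Binomial backup* replaces $w_m(b)$ by $\Pr\{\mathrm{Bin}(m-1,U)=b\}$.

**Theorem 4.** *Binomial backup is $\theta$-bounded and has bias at most $1/(1-\varepsilon)$ on every chain. In the setting of Theorem 3, it issues at most $(6N/\varepsilon)\ln(1+\varepsilon n/N)$ backups in expectation.*

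**Proof.** See Appendix B.

## 4 Case Study: Convergence of MCMC

A sampler rarely starts in equilibrium, so we must also check that rollbacks do not erase its progress. Let $\beta$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$, so that $1-\beta$ is the absolute spectral gap. Let $\chi(\rho)=\|d\rho/d\pi-1\|_{L^2(\pi)}$. Without failures, $\chi(\rho P^t)\le\beta^t\chi(\rho)$.

**Theorem 5.** *Run a reversible chain under harmonic backup, and let $K_t$ be the kernel from $S_0$ to $Y_t$. For every $t\ge1$ and every initial law $\rho$,*

$$
\chi(\rho K_t)\le\Big(1-\frac{1-\beta^t}{18}\Big)\chi(\rho).
$$

*Suppose in addition that admissible sequences have at most $\ell+1$ states, where $\ell\ge1$. Then, for every failure schedule, the law $\rho_T$ of the current state after $T$ steps in total satisfies*

$$
\chi(\rho_T)\le\exp\Big(-\frac{T}{30}\min\Big\{1-\beta,\frac1\ell\Big\}\Big)\chi(\rho_0).
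$$

**Proof.** See Appendix C.

**Remarks.** The number of failures does not appear in the bound. If $\ell$ is at most the relaxation time $1/(1-\beta)$, the exponent is $T(1-\beta)/30$, even when every step is followed by a failure. Exactness holds for every choice of $\ell$.

## 5 Lower Bounds

Let $\Omega=[0,1)^2$, and call the first coordinate of a state its *cell*. Distinct states are at distance $\theta$ if they share a cell, and at distance $2\theta$ otherwise.

The *reference chain* has a parameter $0<p<1/2$ and starts from the uniform distribution. At each step, it *jumps* to a uniform state with probability $p$. Otherwise, it redraws its second coordinate uniformly. It is reversible.

The *rate* of a rule is the lower limit, as $T\to\infty$, of its expected number of backups per step over $T$ failure-free steps of this chain. Threshold backup has rate $p$, and no $\theta$-bounded rule has a smaller rate.

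**Theorem 6.** *Consider any $\theta$-bounded rule on $\Omega$.*

*(i) If it is exact on all reversible chains, its rate is at least $p\ln\frac1{2p}$.*

*(ii) If it has bias at most $C$ on all reversible chains, its rate is at least $\frac p4\lfloor\log_\Lambda\frac1{2p}\rfloor$, where $\Lambda=\lceil32C\rceil$.*

*(iii) If it is exact on all chains, its rate is one.*

*(iv) If it has bias at most $1/(1-\varepsilon)$ on all chains, where $0<\varepsilon\le1/2$, its rate is at least $\frac p{40\varepsilon}\lfloor\log_4\frac\varepsilon{2p}\rfloor$.*

**Proof.** See Appendix D.

**Remarks.** Visits to cells have geometric lengths. By Theorem 3, the rate of harmonic backup is

$$
\sum_{m\ge1}\frac{p(1-p)^{m-1}}m=\frac{p}{1-p}\ln\frac1p,
$$

which exceeds the bound in (i) by only $O(p)$. By Theorem 4 and Jensen's inequality, the rate of binomial backup is at most $(6p/\varepsilon)\ln(1+\varepsilon/p)$. Together with Theorem 6, these bounds give Table 1.

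**Example.** Let $p=10^{-3}$, so that threshold backup issues one backup per thousand steps. Harmonic backup issues fewer than $6.92$, and every $\theta$-bounded rule that is exact on all reversible chains needs more than $6.21$. Exactness on all chains needs the full thousand.

## 6 Related Work

**Approximate fault tolerance.** AF-Stream [1, 2] introduced the threshold mechanism studied here, and [1] proves a regret bound for stochastic gradient descent under it. Qiao et al. [3] treat rollbacks as perturbations of an iterative algorithm and bound the extra iterations in terms of their sizes. Their analysis leaves a positive error floor when perturbations never stop. We control the distribution of the perturbation as well as its size, which removes this floor for reversible samplers.

**Interrupted simulation.** Stopping a simulation at a deadline can favor outcomes that are quick to compute [4]. Fill [5] removes this bias from perfect sampling, and Murray et al. [6] remove it from MCMC by interleaving several chains. The bias in Theorem 1 arises even when all steps take equal time.

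**Chains that return to their past.** Back buttons [7, 8] and stochastic resetting [9] are known to change limiting distributions. Feuerverger and Rosenthal [8] steer the limit by controlling when the chain goes back. In our setting, these times cannot be controlled, and the return point must be saved in advance.

**Selection from a trajectory.** Using time reversal to select a state from an adaptively sized trajectory is the idea behind the No-U-Turn sampler [10] and its extension to piecewise-deterministic processes [11]. These are the closest precedents for Theorem 2. They simulate in both time directions and choose when to stop. A backup rule sees only the past and must be correct at every step.

**Maintaining a random choice.** Our coupling step comes from lazy online learning [12], and harmonic update counts are familiar from reservoir sampling [13]. Uniform reservoir weights are not exact, since they violate identity (4) in Appendix D. To our knowledge, the weights (1) and the lower bounds of Theorem 6 are new.

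## 7 Conclusions

A bound on state divergence does not protect the distribution of a sampler. For reversible chains, harmonic backup restores exact stationarity at a logarithmic cost that is necessary in the worst case. For general chains, a small bias can be obtained at a cost that we determine up to constants. Our results are theoretical. They do not cover targets that change with the stream, state-dependent failures, or partial failures of several interacting workers.

## Appendix A: Proof of Theorem 3

We first compute the total variation cost of two elementary changes to the window.

*Appending a state, giving length $m$.* Each old state keeps its rank and ages by one. Since $W(i,b)$ is nonincreasing in $b$, only the new state gains probability. The cost is $W(m,0)=1/m$.

*Removing the oldest of $m\ge2$ states.* By (2), the weight at age $b$ changes by $-D(a,b)$, where $a+b=m-1$. This is positive exactly when $a>b$, so the cost is

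$$
\sum_{a=\lceil m/2\rceil}^{m-1}\frac1{a(a+1)}=\frac1{\lceil m/2\rceil}-\frac1m\le\frac1m.
$$

If $J_t\ge2$, step $t$ shortens the window from $J_{t-1}$ to $J_t-1$ states and then appends one. Hence

$$
\|\mu_t-\mu_{t-1}\|_{\rm TV}\le H_{J_{t-1}}-H_{J_t}+\frac2{J_t}.
$$

This also holds for $J_t=1$, since the right side is then at least one. The harmonic numbers telescope to a nonpositive total, so the expected number of backups is at most $2\sum_t1/J_t$.

At the $r$-th state of an admissible segment, $J_t\ge r$. If the segments have lengths $n_1,\dots,n_N$, concavity of the logarithm gives

$$
\sum_t\frac1{J_t}\le\sum_jH_{n_j}\le N\Big(1+\ln\frac nN\Big).
$$

In the cell example, each step either only appends a state or resets the window to length one. Its cost is exactly $1/J_t$ in both cases. The initial state needs no backup, so the total is $\sum_jH_{n_j}-1$. ∎

## Appendix B: Proof of Theorem 4

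In this appendix, $w_m$ denotes the binomial weights. They are supported on the window, so the rule is $\theta$-bounded.

**Bias.** Let $G_m(b)=\Pr\{\mathrm{Bin}(m-1,U)\ge b\}$, which is nondecreasing in $m$. Conditioning on one additional trial gives

$$
G_{m+1}(b+1)-G_m(b+1)\le\varepsilon\,w_m(b).\tag{3}
$$

We use a standard mass-transport argument. Run the stationary chain until time $2t$, and set $m_b=\min\{J_{t+b},t+1\}$ for $0\le b\le t$. Then $m_{b+1}\le m_b+1$. For $f\ge0$, shifting the term of age $b$ forward by $b$ steps gives

$$
\mathbb Ef(Y_t)=\sum_{b=0}^t\mathbb E[f(S_{t-b})\,w_{J_t}(b)]=\mathbb E[f(S_t)\,\tau],\qquad \tau=\sum_{b=0}^tw_{m_b}(b).
$$

Since $G_{m_0}(0)=1$ and $G_{m_t}(t+1)=0$, monotonicity and (3) yield

$$
\tau=1+\sum_{b=0}^{t-1}\big[G_{m_{b+1}}(b+1)-G_{m_b}(b+1)\big]\le1+\varepsilon\tau.
$$

Thus $\tau\le1/(1-\varepsilon)$, which is the bias bound.

**Cost.** The incomplete beta integral gives

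$$
w_m(b)=\frac{\Pr\{\mathrm{Bin}(m,\varepsilon)>b\}}{\varepsilon m}\qquad(b\ge0).
$$

It follows that $w_m\ge(1-1/m)w_{m-1}$, so $\|w_m-w_{m-1}\|_{\rm TV}\le1/m$. Also, $w_m(b)$ is nonincreasing in $b$, so shifting it by one position costs $w_m(0)$. Therefore

$$
\|\mu_t-\mu_{t-1}\|_{\rm TV}\le|H_{J_t}-H_{J_{t-1}}|+w_{J_t}(0).
$$

The sequence $H_{J_t}$ starts at its minimum and rises by at most $1/J_t$ at step $t$. Its absolute increments thus sum to at most $2\sum_t1/J_t$. Both $1/m$ and $w_m(0)$ are at most $\min\{1,1/(\varepsilon m)\}\le2/(1+\varepsilon m)$. Summing over segments as in Appendix A, the expected cost is at most

$$
\sum_j\sum_{r=1}^{n_j}\frac6{1+\varepsilon r}\le\frac6\varepsilon\sum_j\ln(1+\varepsilon n_j)\le\frac{6N}\varepsilon\ln\Big(1+\frac{\varepsilon n}N\Big).\qquad∎
$$

## Appendix C: Proof of Theorem 5

We show that a constant fraction of $K_t$ consists of ordinary steps of $P$ followed by a kernel that preserves $\pi$. Put $n=t+1$ and $c_m=m/(3n^2)$ for $1\le m\le n$, so that $c=\sum_mc_m\le1/3$.

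**Lemma 2.** *As kernels, $K_t\ge\sum_{m=1}^nc_mP^{n-m}K_{m-1}$.*

**Proof.** The kernel $P^{n-m}K_{m-1}$ applies the rule to the last $m$ of the states $S_0,\dots,S_t$. Given these states, it selects age $b$ with probability $w_{\min(J,m)}(b)$, where $J=J_t\le n$. It therefore suffices to prove, for $b<J$, that

$$
\sum_mc_m\,w_{\min(J,m)}(b)\le w_J(b).
$$

Both cases of (1) satisfy $(m-b)/m^2\le w_m(b)\le2/m$ for $b<m$. The terms with $m\le b$ vanish. The terms with $b<m<J$ contribute at most

$$
(J-b)\frac2{3n^2}\le\frac23\cdot\frac{J-b}{J^2}\le\frac23\,w_J(b).
$$

The terms with $m\ge J$ contribute at most $c\,w_J(b)\le w_J(b)/3$. ∎

**Proof of Theorem 5.** By Lemma 2,

$$
K_t=\sum_mc_mP^{n-m}K_{m-1}+(1-c)K'
$$

for a Markov kernel $K'$. Every $K_j$ preserves $\pi$ by Theorem 2, so $K'$ does too. A Markov kernel that preserves $\pi$ maps the mean-zero functions in $L^2(\pi)$ into themselves with norm at most one. On this subspace,

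$$
\|K_t\|\le1-\sum_mc_m(1-\beta^{n-m}).
$$

Concavity gives $1-\beta^s\ge(s/t)(1-\beta^t)$ for $0\le s\le t$. Moreover, $\sum_mc_m(n-m)/t=(n+1)/(18n)\ge1/18$. This proves the first bound, since $\chi(\rho)$ is the supremum of $\int f\,d\rho$ over mean-zero $f$ of norm at most one.

For the second bound, let $\kappa=\min\{1-\beta,1/\ell\}$, so that $\beta\le e^{-\kappa}$. If $t\le\ell$, then $\kappa t\le1$ and $1-\beta^t\ge(1-1/e)\kappa t$. Hence $\|K_t\|\le e^{-\kappa t/30}$.

If $t>\ell$, the window depends only on the last $\ell+1$ states. Then $K_t=P^{t-\ell}K_\ell$, and the same estimate follows. The unfinished final epoch, of length $t$, contributes $\beta^t\le e^{-\kappa t/30}$. Multiplying over all epochs completes the proof. ∎

## Appendix D: Proof of Theorem 6

The proof has three parts. We hide rare test cells in the reference chain to constrain the rule, convert these constraints into backup counts, and then choose test cells for each claim.

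A *run* is a maximal stretch of states with no jump between them. The *rank* of a state is its position in its run. In all chains below, almost surely no state repeats and no cell is revisited. Thus a $\theta$-bounded rule always holds a state of the current run.

Fix a rule and run it on the reference chain. For $i\ge1$, $b\ge0$ and $i+b\le t$, define

$$
\bar w_t(i,b)=\Pr\{Y_t=S_{t-b}\mid S_t\text{ has rank }i+b\}.
$$

Then $\sum_{i+b=m}\bar w_t(i,b)=1$ for $1\le m\le t$. Let $\bar v_t(b)$ be the probability of $Y_t=S_{t-b}$ given that no jump has occurred.

### D.1 Test Chains

A *test* consists of a finite set of types, a positive probability vector $\nu$ on them, a marked type $f_0$, and a nonnegative matrix $A$. We require that $A$ and the matrix $A^*(g,f)=\nu(f)A(f,g)/\nu(g)$ both have row sums at most one. Put $q_a=(A^a\mathbf 1)(f_0)$ and $q_a^*=((A^*)^a\mathbf 1)(f_0)$, and define

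$$
\Phi_t(q^*,q)=\sum_{i+b\le t}\bar w_t(i,b)\,(q^*_{i-1}-q^*_i)\,q_b+\sum_{b=0}^t\bar v_t(b)\,q^*_{t-b}\,q_b.
$$

**Lemma 3.** *If the rule has bias at most $C$ on all chains, then $\Phi_t(q^*,q)\le C$ for every test. If it is exact on all chains, then $\Phi_t(q^*,q)=1$. For tests with $A=A^*$, the hypotheses are needed only on reversible chains.*

**Proof.** *Construction.* Fix $0<\eta<1$ and a positive integer $M$, and write $\{\cdot\}$ for the fractional part. Call a cell $c$ *special* if $\{Mc\}<\eta$, and *ordinary* otherwise. Divide $[0,1)$ into intervals of lengths $\nu(f)$. In a special cell, the state $(c,u)$ has the type whose interval contains $\{Mu\}$.

Set $e(x)=e^*(x)=p$ in ordinary cells. For a state $x$ of type $f$, set $e(x)=1-(A\mathbf 1)(f)$ and $e^*(x)=1-(A^*\mathbf 1)(f)$. The functions $e$ and $e^*$ have the same integral $Z=p+O(\eta)$, which is positive. From $x$, the test chain moves as follows.

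- With probability $e(x)$, it jumps to a state drawn with density $e^*/Z$.
- In an ordinary cell, it otherwise redraws $u$ uniformly.
- From type $f$ in a special cell, it moves with probability $A(f,g)$ to a uniform state of type $g$ in that cell.

Under the uniform distribution $\pi$, the flow has density $1-p$ within ordinary cells, $A(f,g)/\nu(g)$ within special cells, and $e(x)e^*(y)/Z$ between cells. Exchanging the two endpoints gives the flow of the chain built from $A^*$. Hence $\pi$ is stationary, and that chain is the time reversal. In particular, the test chain is reversible if $A=A^*$.

Let $B$ be the set of states of type $f_0$, so that $\pi(B)=\eta\nu(f_0)$. We show that $\Pr\{Y_t\in B\}/\pi(B)$ tends to $\Phi_t(q^*,q)$ when first $M\to\infty$ and then $\eta\to0$. This implies the lemma.

*The limit in $M$.* Let $\sigma\in\{0,1\}^t$ record which steps are jumps. Given $\sigma$, a trajectory is described by a vector $v$ in a unit cube, with one cell coordinate per run and one second coordinate per state. Let $\psi_{\sigma,b}(v)$ be the probability that the rule holds $S_{t-b}$ on this trajectory. This function does not depend on the chain.

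The joint density of $(\sigma,v)$, multiplied by $\mathbf 1\{S_{t-b}\in B\}$, has the form $\Gamma_{\sigma,b}(\{Mv\})$ for a bounded function $\Gamma_{\sigma,b}$ that does not depend on $M$. Fejér's lemma states that, for bounded measurable functions on the unit cube,

$$
\int\psi(v)\,\Gamma(\{Mv\})\,dv\longrightarrow\int\psi\cdot\int\Gamma .
$$

(For continuous $\psi$, split into cubes of side $1/M$. The general case follows by approximation in $L^1$.) Consequently,

$$
\frac{\Pr\{Y_t\in B\}}{\pi(B)}\longrightarrow\sum_{\sigma,b}\Big(\int\psi_{\sigma,b}\Big)\Pr\{\sigma\mid S_{t-b}\in B\}.
$$

Here $b$ ranges over the last run of $\sigma$, and the conditional probabilities do not depend on $M$.

*The limit in $\eta$.* Given $S_{t-b}=x\in B$, the past and the future are independent. The next $b$ steps contain no jump with probability $q_b$. Going backwards, the first jump occurs at the $i$-th step with probability $q^*_{i-1}-q^*_i$. No jump occurs back to time zero with probability $q^*_{t-b}$.

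A backward jump lands in an ordinary cell with probability $1-O(\eta)$. So, as $\eta\to0$, the entries of $\sigma$ before its last jump become independent Bernoulli($p$) variables, as in the reference chain. Averaging $\int\psi_{\sigma,b}$ over these entries gives $\bar w_t(i,b)$. The pattern without jumps gives $\bar v_t(b)$. The limit is therefore $\Phi_t(q^*,q)$. ∎

### D.2 Counting Backups

**Lemma 4.** *Let $E$ be a set of pairs $(i,b)$ with $i+b\le R$, containing at most $h$ pairs for each $i$. Suppose that $\sum_{(i,b)\in E}\bar w_t(i,b)\ge z$ for all $t\ge R$. Then, on the reference chain, states whose ranks occur in $E$ are saved at rate at least $p(1-p)^{R-1}z/h$.*

**Proof.** For $m\le t$, the state $S_t$ has rank $m$ with probability $p(1-p)^{m-1}$. Hence, at each time $t\ge R$, the rank and age of the backup form a pair in $E$ with probability at least $p(1-p)^{R-1}z$. Such a backup is not $S_0$, so it has been saved by the rule. A state has a fixed rank, so it accounts for at most $h$ of these times. ∎

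Bounds from Lemma 4 for disjoint sets of ranks can be added. Also, $(1-p)^{R-1}\ge1/2$ whenever $R\le1/(2p)$.

### D.3 The Four Bounds

**(i)** Take types $0,\dots,t$ with uniform $\nu$ and $f_0=0$. Let $A(j-1,j)=A(j,j-1)=\alpha_j\in(0,1/2)$, with all other entries zero. A walk of length $a$ from $0$ cannot use an edge beyond the $a$-th, and only the straight walk uses the $a$-th. Thus

$$
q_a=\alpha_1\cdots\alpha_a+(\text{a polynomial in }\alpha_1,\dots,\alpha_{a-1}).
$$

The map $\alpha\mapsto(q_1,\dots,q_t)$ has a triangular Jacobian with nonzero diagonal, so its image contains an open set. By Lemma 3, the polynomial $\Phi_t(q,q)-1$, with $q_0=1$, vanishes on this set. It therefore vanishes identically.

We may now substitute values that need not come from a reversible chain. Take $q_a=\mathbf 1\{a<r\}$, where $2r-1\le t$. The second sum in $\Phi_t$ vanishes, and the first gives

$$
\sum_{b=0}^{r-1}\bar w_t(r,b)=1.\tag{4}
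$$

Apply Lemma 4 with $E=\{(r,b):b<r\}$, $R=2r-1$, $h=r$ and $z=1$. Summing over $r$, the rate is at least

$$
\sum_{r\ge1}\frac{p(1-p)^{2r-2}}r\ \ge\ p\ln\frac1{1-(1-p)^2}\ \ge\ p\ln\frac1{2p}.
$$

**(ii)** Fix an integer $r\ge1$ and put $\delta=1/(4r)$. Take two types, mark the first, and set

$$
A=\begin{pmatrix}1-2\delta&\delta\\ \zeta&1-\zeta\end{pmatrix},\qquad \nu\propto(\zeta,\delta),
$$

where $0<\zeta<1$. Then $A=A^*$. As $\zeta\to0$, we have $q_a\to\frac12(1+(1-2\delta)^a)$. In the limit, $q_b\ge1/2$ for all $b$, and $q_{i-1}-q_i=\delta(1-2\delta)^{i-1}\ge1/(8r)$ for $i\le r$. All terms of $\Phi_t$ are nonnegative, so Lemma 3 gives

$$
\sum_{i\le r}\sum_b\bar w_t(i,b)\le16Cr.
$$

Let $R=\Lambda r\le t$. The pairs with $i+b\le R$ have total weight $R$, so those with $i>r$ have weight at least $R/2$. If $R\le1/(2p)$, Lemma 4 with $h=R$ shows that ranks in $(r,\Lambda r]$ are saved at rate at least $p/4$. Adding over $r=1,\Lambda,\Lambda^2,\dots$ proves the claim.

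**(iii)** Take types $1,\dots,i$ with uniform $\nu$ and $f_0=i$. Let $A(f,f+1)=1$ for $f<i$, with all other entries zero. Then $q_a^*=\mathbf 1\{a<i\}$ and $q_b=\mathbf 1\{b=0\}$. Lemma 3 gives $\bar w_t(i,0)=1$ for $t\ge i$. By Lemma 4, the rate is at least $\sum_ip(1-p)^{i-1}=1$.

**(iv)** Extend the path of types in (iii) to $1,\dots,i+t$, still marking $i$. Now $q_b=1$ for $b\le t$, so Lemma 3 gives $\sum_b\bar w_t(i,b)\le1/(1-\varepsilon)$ for every $i\le t$.

Fix an integer $R$ with $1/\varepsilon\le R\le1/(2p)$, and let $t\ge R$. All sums below are over $i+b\le R$. These pairs have total weight $R$, and those with $i>x$ have weight at least $R-x/(1-\varepsilon)$. Integrating over $0\le x\le(1-\varepsilon)R$ gives

$$
\sum i\,\bar w_t(i,b)\ge(1-\varepsilon)R^2/2.
$$

Since $\sum(i+b)\,\bar w_t(i,b)=R(R+1)/2$, we obtain

$$
\sum b\,\bar w_t(i,b)\le(R+\varepsilon R^2)/2\le\varepsilon R^2.
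$$

Thus the pairs with $b\ge4\varepsilon R$ have weight at most $R/4$. The pairs with $i\le R/4$ have weight at most $R/2$. The remaining pairs have weight at least $R/4$, and at most $\lceil4\varepsilon R\rceil\le5\varepsilon R$ of them share a rank.

By Lemma 4, ranks in $(R/4,R]$ are saved at rate at least $p/(40\varepsilon)$. At least $\lfloor\log_4\frac\varepsilon{2p}\rfloor$ powers of four are valid choices of $R$, and their rank intervals are disjoint. Adding their contributions completes the proof. ∎
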